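\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\coNP}{\textnormal{\textsc{coNP}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Verifying Decentralized Control Invariance of Polytopes\\ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that no algorithm can verify whether a given polytope is control invariant for a discrete-time linear system whose inputs are chosen by two agents with different measurements. This holds for one fixed system made of two decoupled subsystems, and for H- and V-polytopes alike. More precisely, verification is \coNP-complete for every nested information pattern and $\Pi_1^0$-complete for every other pattern. If no candidate set is prescribed, even approximation fails. For two controllers with memory acting on a disturbed plant with finite impulse response, no algorithm can tell whether the smallest achievable peak of the states and inputs equals $1$ or is at least $1.01$. This peak is computable for stable plants in which no agent influences the measurement of another.
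\end{abstract}

\noindent\textit{Keywords:} Linear Systems, Set Invariance, Decentralized Control, Computational Complexity

\section{Introduction}

Control invariance of a set means that admissible inputs can hold the state in this set forever. Such sets certify safety and provide terminal regions for model predictive control~\cite{Blanchini1999,Houska2024}. For a linear system and a polytopic candidate, the cost of checking this property is known. Linear programming suffices if the vertices are given~\cite{Gutman1986}, while Villanueva and Houska~\cite{Villanueva2026} recently proved \coNP-completeness if the facets are given. Both results presume that one controller sees the entire state. In large systems, where complexity matters most, the inputs are often chosen by several agents from local measurements. This leads to the question of the present paper: Given a linear system, the measurement matrix of each agent, and a polytope $X$, can one decide at all whether the agents are able to keep the state in $X$?

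There are reasons to expect a positive answer. The condition involves a single time step, it is convex in the feedback laws, and it leaves no room for the signalling behind Witsenhausen's counterexample~\cite{Witsenhausen1968}. Its quadratic counterpart is solved by a linear matrix inequality~\cite{Gattami2012}. For polytopic constraints, the literature offers conditions for a single output feedback~\cite{Dorea2009}, constructions based on local invariant sets~\cite{Nilsson2016,Rakovic2010}, and convex performance bounds~\cite{Lin2017}.

The classical lower bounds for team decisions are \textsc{NP}- and \textsc{NEXP}-hardness results for finite problems~\cite{Bernstein2002,Papadimitriou1986,Tsitsiklis1985}. Undecidability is known for distributed finite-state systems over an unbounded horizon~\cite{Peterson1979,Pnueli1990,Yin2026}, where it is tied to the presence of incomparably informed processes~\cite{Finkbeiner2005}. It is also known for long-run properties of piecewise affine dynamics~\cite{Blondel2000}, including stability under model predictive control~\cite{Lofberg2026}, and for the existence of polyhedral invariants of guarded programs~\cite{Monniaux2026}. In all of these undecidability results, the switching logic is part of the given system. To our knowledge, the case of a linear plant with convex polytopic constraints has not been settled, either for verification or for synthesis.

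\subsection*{Contribution}

We classify the verification problem for all information patterns, see Theorem~\ref{thm::main}. It is \coNP-complete if the agents can be ordered by what they know, and undecidable otherwise. The representation of the polytope plays no role: without full state information, V-polytopes are as hard as H-polytopes.

Theorem~\ref{thm::synthesis} treats synthesis under bounded disturbances, with controllers of arbitrary memory. Here, the dividing line is signalling. Without it, the optimal peak of a stable plant can be computed to any accuracy. If one of two agents can influence the measurement of the other, then the values $1$ and $1.01$ cannot be told apart. The hard plants have a finite impulse response and matrices of norm at most $4$, and a gap survives perturbations whose size is independent of the dimension, see Corollary~\ref{cor::robust}.

\section{Preliminaries}

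This section collects the hard problems and the notion of invariance that are used below. Vector inequalities, $(\cdot)_+ = \max\{\cdot,0\}$, and $\sign$ act componentwise, with $\sign(0)=1$. We write $\ones$ for the vector of ones, $e_j$ for the unit vectors, and $\|\cdot\|$ for the maximum norm and its induced matrix norm.

\subsection{Complexity Classes}

The class $\Pi_1^0$ consists of the decision problems whose ``no'' instances can be enumerated by an algorithm. A member of this class is $\Pi_1^0$-complete if every other member has a computable many-one reduction to it. Such problems are undecidable. Completeness for \coNP\ refers, as usual, to polynomial-time reductions.

A \emph{two-counter machine} has counters $c_1,c_2 \in \{0,1,\ldots\}$ and locations $1,\ldots,L$, with $L>1$. Each location $\ell<L$ refers to one counter and is of one of two types. An \emph{increment} raises the counter and jumps to a location $\ell'$. A \emph{test} jumps to a location $\ell''$ if the counter is zero, and otherwise lowers it and jumps to $\ell'$. The machine starts at location $1$. It halts if it reaches $L$, where it then stays.

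A \emph{tile set} consists of tiles $1,\ldots,q$ and relations $R_1,R_2 \subseteq \{1,\ldots,q\}^2$. A \emph{tiling} is a map $\theta: \Z^2 \to \{1,\ldots,q\}$ with $(\theta(j),\theta(j+e_\nu)) \in R_\nu$ for all $j \in \Z^2$ and $\nu \in \{1,2\}$. It is \emph{periodic} if, for some integer $P\geq1$, it depends on $j$ modulo $P$ only. By K\"onig's lemma, a tiling exists if all finite squares can be tiled.

\begin{theorem}[Classical results]
\label{thm::known}
The following statements hold.
\begin{enumerate}
\item[(a)] There is a two-counter machine for which it is $\Pi_1^0$-complete to decide, given the initial counter values, that it never halts~\cite{Minsky1967}.
\item[(b)] Some tile sets admit a tiling but no periodic tiling~\cite{Berger1966}. No algorithm that always terminates accepts all tile sets with a periodic tiling and rejects all tile sets without a tiling~\cite{Gurevich1972}.
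\item[(c)] Given a rational matrix $V$ with $d$ rows, it is \coNP-complete to decide whether $[-1,1]^d$ lies in the convex hull of the columns of $V$~\cite{Freund1985,Kellner2016}.
\end{enumerate}
\end{theorem}

\subsection{Decentralized Control Invariance}

We consider a linear system with $k$ agents,
\begin{align}
\label{eq::System}
x^+ \ = \ A x + \sum_{i=1}^k B_i u_i, \qquad y_i \ = \ C_i x,
\end{align}
where $x \in \R^n$. Agent $i$ measures $y_i$ and selects $u_i$ from a nonempty polytope $\U_i \subseteq \R^{m_i}$.

\begin{definition}
\label{def::DCI}
A set $X \subseteq \R^n$ is \emph{decentrally control invariant} for System~\eqref{eq::System} if there are maps $\mu_i : C_i X \to \U_i$ such that
\[
\forall x \in X, \quad A x + \sum_{i=1}^k B_i \, \mu_i(C_i x) \ \in \ X .
\]
\end{definition}

For $k=1$ and $C_1=I$, this is ordinary control invariance. Controllers with memory lead to the same notion, since there is no past to remember at the first step.

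An \emph{information pattern} is a reflexive and transitive relation $\preceq$ on $\{1,\ldots,k\}$. A system \emph{obeys} it if $i \preceq j$ implies $\ker C_j \subseteq \ker C_i$, which means that agent $j$ can reconstruct $y_i$. The pattern is \emph{nested} if any two agents are comparable.

\begin{assumption}[Input Data]
\label{ass::InputData}
All matrices and polytopes that are passed to an algorithm are rational. A polytope is given either by inequalities (H-representation) or as the convex hull of a list of points (V-representation).
\end{assumption}

\section{Verification of Decentralized Control Invariance}

Under Assumption~\ref{ass::InputData}, the complexity of verification depends only on whether the information pattern is nested.

\begin{theorem}
\label{thm::main}
Fix an information pattern. The problem of verifying whether a polytope is decentrally control invariant for a system that obeys this pattern is
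\begin{enumerate}
\item[(i)] \coNP-complete if the pattern is nested, and
\item[(ii)] $\Pi_1^0$-complete, hence undecidable, if it is not.
\end{enumerate}
Both statements hold in H- as well as in V-representation. In case~(ii), there are a fixed system and a fixed matrix $H$ for which the problem is already $\Pi_1^0$-complete on the polytopes $\{ x \mid Hx \leq h\}$, with $h$ as the only input.
\end{theorem}

We prove the two lower bounds first. Membership in the two classes then follows from a compactness argument and Helly's theorem.

\subsection{Hardness for Non-Nested Patterns}

Suppose first that there are just two agents and that they are incomparable. The idea is to lay out an entire computation inside $X$, as a chain of states in which each link is invisible to one of the agents. The one-step condition then passes an inequality along the whole chain.

\paragraph{A convex map that computes.}
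Take the machine of Theorem~\ref{thm::known}(a). We begin with a piecewise linear simulation of a familiar kind, compare~\cite{Siegelmann1995}. A configuration is encoded by a vector $\xi \in \R^d$ whose entries are
\begin{itemize}
\item a dummy entry $\xi_0=0$ and the two counters;
\item for each location $\ell$, its indicator $\alpha_\ell \in \{0,1\}$; and
\item for each test $\ell$ of a counter $c_\nu$, the number $\beta_\ell = (\alpha_\ell - c_\nu)_+$.
\end{itemize}
Thus, $\beta_\ell$ indicates that the zero branch of $\ell$ is taken, and $\alpha_\ell-\beta_\ell$ indicates that its other branch is taken. The next indicators and counters are therefore linear functions of $\xi$, and they are nonnegative. The next $\beta_\ell$ is the positive part of a linear function of $\xi$. Hence, there is a fixed integer matrix $M$ such that every run satisfies
\begin{align}
\label{eq::run}
\xi(t+1) \ = \ (M \xi(t))_+ \qquad \text{and} \qquad 0 \ \leq \ \xi(t+1) \ \leq \ \xi(t) + \ones .
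\end{align}
For $p \in \R^d$, let $p_0$ and $p_{\rm halt}$ denote the entries at the positions of $\xi_0$ and $\alpha_L$, and set
\[
F(p) \ = \ \lambda \left( \big( M (p - p_0 \ones) \big)_+ + p_0 \ones \right), \qquad g(p) \ = \ p_{\rm halt} - p_0 .
\]
Here, $\lambda \in (0,\frac12)$ is a fixed rational number, so small that $F$ is $1$-Lipschitz in the norm $\|\cdot\|_1$. The function $g$ is $1$-Lipschitz in this norm, too. Each component of $F$ is the maximum of two linear forms. Now, define
\[
p(t) \ = \ \lambda^t \, \frac{\xi(t)+\ones}{\|\xi(0)+\ones\|_1} \qquad \text{and} \qquad \bar p \ = \ p(0).
\]
From~\eqref{eq::run} and $\lambda<\frac12$ we obtain
\begin{align}
\label{eq::monotone}
0 \ < \ p(t+1) \ = \ F(p(t)) \ < \ p(t) \ \leq \ \bar p .
\end{align}
Moreover, $g(p(t))$ is positive if the machine has halted at time $t$, and zero otherwise.

\paragraph{The system and the polytope.}
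Agent $i \in \{1,2\}$ controls the subsystem
\[
p_i^+ = a_i, \qquad r_i^+ = p_i, \qquad s_i^+ = b_i,
\]
with state $x_i = (p_i,r_i,s_i) \in \R^d \times \R^d \times \R$ and input $u_i = (a_i,b_i) \in [-1,1]^{d+1}$. It measures $y_i = x_i$. Let $X$ be the set of all $x=(x_1,x_2)$ with $\|x\| \leq 1$ and
\begin{gather}
0 \leq p_2 \leq p_1 \leq \bar p, \qquad F(p_1) \leq p_2, \label{eq::X1}\\
g(r_1) \ \leq \ s_1 \ \leq \ \ones^\tr(\bar p - r_1), \label{eq::X2}\\
s_1 - s_2 \ \leq \ \ones^\tr (r_1 - r_2), \label{eq::X3}\\
s_2 - s_1 \ \leq \ \ones^\tr (r_2 - F(r_1)). \label{eq::X4}
\end{gather}
Expanding the maxima in $F$ turns these conditions into finitely many linear inequalities. The initial counter values enter only through $\bar p$, that is, only through the right-hand side. We show that $X$ is decentrally control invariant exactly if the machine never halts.

\paragraph{Invariance excludes halting.}
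Let $\mu_1,\mu_2$ be as in Definition~\ref{def::DCI}. The values $r_i=0$ and $s_i=0$ satisfy~\eqref{eq::X2}--\eqref{eq::X4}. By~\eqref{eq::monotone}, they are completed to a point of $X$ by each of the pairs
\[
(p_1,p_2) = (p(t),p(t)) \qquad \text{and} \qquad (p_1,p_2) = (p(t),p(t+1)).
\]
Let $b_i(t)$ be the last component of $\mu_i(p(t),0,0)$. The successor of the first point satisfies~\eqref{eq::X2} and~\eqref{eq::X3}, which gives
\[
g(p(t)) \ \leq \ b_1(t) \ \leq \ b_2(t) \qquad \text{and} \qquad b_1(0) \ \leq \ 0 .
\]
The successor of the second point satisfies~\eqref{eq::X4}, which gives $b_2(t+1) \leq b_1(t)$. Therefore, $b_1(t)$ is nonincreasing and $g(p(t)) \leq b_1(0) \leq 0$ for all $t$. The machine never halts.

\paragraph{Non-halting implies invariance.}
Consider the function
\[
J(p) \ = \ \sup_{t \geq 0} \ g(F^t(p)).
\]
It is a supremum of $1$-Lipschitz functions that vanish at the origin. Hence, $J$ is $1$-Lipschitz with $|J(p)| \leq \|p\|_1$. Clearly, $J \geq g$ and $J \geq J \circ F$. If the machine never halts, then $J(\bar p) = 0$. Let agent $i$ apply $a_i=0$ and $b_i = J(p_i)$, which is admissible on $X$ because $\|\bar p\|_1=1$. The successor has norm at most $1$, and it satisfies~\eqref{eq::X1} because $F(0)=0$. It satisfies~\eqref{eq::X2}--\eqref{eq::X4} because
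\begin{gather*}
g(p_1) \ \leq \ J(p_1) \ \leq \ \|\bar p - p_1\|_1, \qquad J(p_1)-J(p_2) \ \leq \ \|p_1-p_2\|_1, \\
J(p_2) - J(p_1) \ \leq \ J(p_2) - J(F(p_1)) \ \leq \ \|p_2 - F(p_1)\|_1,
\end{gather*}
where all three vectors inside the norms are nonnegative by~\eqref{eq::X1}. This proves the equivalence.

For a general non-nested pattern, we number the agents such that $1$ and $2$ are incomparable. Every further agent $i$ gets $B_i=0$ and measures those $x_j$, $j \in \{1,2\}$, for which $j \preceq i$. By transitivity, this system obeys the pattern. Finally, the vertices of $X$ can be computed from its inequalities. Thus, the problem is $\Pi_1^0$-hard in both representations.

\begin{remark}
The two subsystems are identical, decoupled, and controllable. The state with $p_1=r_1=\frac12\bar p$, $p_2=r_2=\frac14(p(0)+p(1))$, and $s_1=s_2=\frac14$ satisfies all inequalities of $X$ strictly, and it is an equilibrium for inputs in the interior of the $\U_i$. After a shift of coordinates, all constraint sets thus contain the origin in their interior. Since $J$ is Lipschitz, the hardness also persists if the laws are required to be measurable, continuous, or Lipschitz.
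\end{remark}

\begin{remark}
Every polytope of the reduction is control invariant in the ordinary sense, as the inputs $a_1=a_2=0$ and $b_1=b_2=g(p_1)$ show. The undecidability is caused by the information pattern alone.
\end{remark}

\subsection{Hardness for Nested Patterns}

It is enough to treat $k=1$, since further agents can be given $C_i=C_1$ and $B_i=0$. For H-polytopes, hardness with $C_1=I$ is the main theorem of~\cite{Villanueva2026}. For V-polytopes, we adapt their reduction by using unmeasured states to hide the vertices of the cube.

Let $V$ be as in Theorem~\ref{thm::known}(c). The simplex $S = \{ y \in \R^d \mid y \geq -\ones, \ \ones^\tr y \leq d \}$ contains $[-1,1]^d$, and its points have norm at most $R=2d$. Each set $S_j = \{ y \in S \mid y_j \leq 1\}$ has at most $2d$ vertices. Hence,
\[
X \ = \ \conv \Big( (S \times \{0\}) \cup \bigcup_{j=1}^d (S_j \times \{e_j\}) \Big) \times \left\{ z \in \R_+^{2d} \ \middle| \ \ones^\tr z \leq 2dR \right\}
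\]
has a V-representation that can be written down in polynomial time. The state is $x = (y,\omega,z)$, only $y$ is measured, and the input set is $\{ u \geq 0 \mid \ones^\tr u = 1\}$. The dynamics are
\[
y^+ = 0, \qquad \omega^+ = 0, \qquad z^+_{j,\pm} \ = \ R (\ones^\tr u - \omega_j) \pm (y - Vu)_j .
\]
For $x \in X$, the successor lies in $X$ if and only if $|(y-Vu)_j| \leq R(1-\omega_j)$ for all $j$.

If $y \in [-1,1]^d$, then $(y,e_j,0) \in X$ for every $j$. These $d$ states must receive the same input $u$, so that invariance forces $Vu=y$. Conversely, every $x \in X$ satisfies $-1 \leq y_j \leq \omega_j + R(1-\omega_j)$. If the cube lies in the convex hull of the columns of $V$, then any law with $(Vu)_j = \min\{y_j,1\}$ renders $X$ invariant. This proves \coNP-hardness.

\subsection{Completeness}

With states $x^1,\ldots,x^N \in X$ we associate the linear \emph{scenario program} of finding $u_i^a \in \U_i$ such that
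\begin{align}
\label{eq::scenario}
A x^a + \sum_{i=1}^k B_i u_i^a \in X \ \ \text{for all } a, \qquad u_i^a = u_i^b \ \ \text{whenever } C_i x^a = C_i x^b .
\end{align}
By Tychonoff's theorem, the set of all tuples $(\mu_1,\ldots,\mu_k)$ is compact in the topology of pointwise convergence, and each $x \in X$ imposes a closed condition on it. Consequently, $X$ is decentrally control invariant if and only if all scenario programs are feasible. For each $N$, the existence of an infeasible program is a first-order sentence over the reals, which is decidable~\cite{Tarski1951}. Running through $N=1,2,\ldots$ shows that the verification problem is in $\Pi_1^0$.

Now let the pattern be nested, say $\ker C_1 \supseteq \ldots \supseteq \ker C_k$, and set $N_l = \prod_{i>l} (m_i+1)$. We prove the following claim for $l=k,\ldots,0$. Suppose that a finite set of states shares the measurements $y_1,\ldots,y_l$, and that common inputs $u_1,\ldots,u_l$ are fixed. If the remaining program is infeasible, then it is infeasible on a subset of at most $N_l$ states.

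For $l=k$, no variable is left and a single state is enough. To pass from $l$ to $l-1$, note that the program splits into independent programs, one for each value of $y_l$, because the later agents know $y_l$. One of them is infeasible. For every subset of at most $N_l$ of its states, the inputs $u_l \in \U_l$ that can be completed to a solution on this subset form a convex set. By the claim for $l$, these sets have no common point. By Helly's theorem, at most $m_l+1$ of them have no common point. The union of the corresponding subsets proves the claim for $l-1$.

Thus, every ``no'' instance has an infeasible program with $N \leq N_0$ states, and $N_0$ is polynomial in the input size since $k$ is fixed. Record the triples $(i,a,b)$ with $C_ix^a=C_ix^b$, and from now on impose $u_i^a=u_i^b$ for these triples only. The tuples in $X^N$ that satisfy the recorded equations form a polytope, and those with a feasible program form a convex subset of it. Hence, the program is infeasible at a vertex. This vertex has polynomial bit length~\cite{Schrijver1986}; in V-representation, one applies this bound to the convex weights. The triples and the vertex are a certificate that can be checked by linear programming. The problem is therefore in \coNP, and Theorem~\ref{thm::main} is proved.

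\section{Practical Limits of Synthesis}

Theorem~\ref{thm::main} concerns an exact property of a prescribed set. A designer might hope to escape it by leaving the invariant set free, by using controllers with memory, and by accepting a tolerance. This section shows, by a separate reduction, that the resulting synthesis problem is unsolvable as well. We consider the plant
\begin{align}
\label{eq::Plant}
x^+ = A x + \sum_{i=1}^k B_i u_i + E w, \qquad y_i = C_i x + v_i, \qquad x(0)=0,
\end{align}
with disturbances $\|w(t)\| \leq 1$ and measurement noise $\|v_i(t)\| \leq 1$. The controllers are arbitrary maps $u_i(t) = \mu_{i,t}(y_i(0),\ldots,y_i(t))$. Their \emph{peak} is the supremum of $\|(x(t),u(t))\|$ over all $t$, $w$, and $v$. The infimum of the peak over all controllers is denoted by $\gamma^\star$.

The peak is at most $\gamma$ exactly if the closed loop, including the controller memories, has a robustly invariant set that contains its initial state and on which $x$ and $u$ stay in the cube of radius $\gamma$. For a single controller, this link between peak-to-peak performance and invariance is classical~\cite{Shamma1996,Shamma1999}. We call a controller \emph{finite-state} if it has finitely many internal states and time-invariant maps determine its input and next internal state from its internal state and measurement.

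\begin{theorem}
\label{thm::synthesis}
The following statements hold for Plant~\eqref{eq::Plant}.
\begin{enumerate}
\item[(i)] If $A$ is Schur stable and $C_i A^t B_j = 0$ for all $t \geq 0$ and $i \neq j$, then $\gamma^\star$ can be computed to any prescribed accuracy.
\item[(ii)] From any tile set one can construct a plant with $k=2$, $A^5=0$, $C_1A^tB_2=0$ for all $t$, and matrices of norm at most $4$, such that
\[
\gamma^\star = 1 \ \ \text{if a tiling exists}, \qquad \gamma^\star \geq 1.01 \ \ \text{otherwise}.
\]
Finite-state controllers attain the peak $1$ if a periodic tiling exists. Otherwise, their peak exceeds $1.01$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor::robust}
For plants with two agents, the following statements hold.
\begin{enumerate}
\item[(a)] No algorithm separates the plants on which finite-state controllers attain the peak $1$ from those with $\gamma^\star \geq 1.01$, even if $A^5=0$.
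\item[(b)] There is a plant with $A^5=0$ and $\gamma^\star=1$ on which all finite-state controllers have a peak above $1.01$.
\item[(c)] In Theorem~\ref{thm::synthesis}(ii), replace $E$ by $[E, \, 10^{-4} I]$ and then perturb each matrix by at most $10^{-5}$ in norm. Then $\gamma^\star \leq 1.002$ if a tiling exists, and $\gamma^\star \geq 1.01$ otherwise.
\item[(d)] Fix an integer $K \geq 1$. Let $w$ range over a given polytope, which need not contain the origin, and let $X$ be a given polytope with the origin in its interior. No algorithm separates the instances in which $x$ can be kept in $X$ from those in which it cannot be kept in $KX$.
\end{enumerate}
\end{corollary}

By part~(c), generic assumptions such as controllability from each input and observability from each measurement do not restore computability.

\subsection{Construction of the Plant}
\label{sec::plant}

The reduction follows the principle of Peterson and Reif~\cite{Peterson1979} and of Pnueli and Rosner~\cite{Pnueli1990}: two players must answer consistently about neighboring positions, which they cannot distinguish. Here, the disturbance leads agent~1 to a point of $\Z^2$, which agent~2 can only locate up to one step. Agent~1 then names a tile, and agent~2 has to anticipate it. The difficulty is that convex constraints would allow a mixture of tiles. We exclude mixtures by asking agent~2 to repeat the answer after receiving it through noise. This exploits the quantization effect known from Witsenhausen's counterexample and its bounded-noise variants~\cite{Grover2010,Witsenhausen1968}.

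\paragraph{Signals.}
Time is organized in overlapping \emph{rounds}. All signals are real, but each is meant to carry a bit $\pm1$. An element of $\Z_4=\{0,1,2,3\}$, with addition modulo $4$, is carried by two bits under a fixed bijection. Round $t$ has the following signals, where $\nu \in \{1,2\}$.
\begin{itemize}
\item The \emph{command} is $c(t) = w(t-1)$, with $c(t)=0$ for $t \leq 0$. It consists of a reference $\rho$, run bits $\sigma_\nu$, a phase $\pi=(\pi_1,\pi_2) \in \Z_4^2$, a query bit $\chi$, and data $d=(d_0,\ldots,d_q)$.
\item The input $u_1(t)$ consists of a \emph{header} and a \emph{message} $s=(s_0,\ldots,s_q)$. The header contains bits $\hat\rho,a_\nu,b_\nu,f_\nu$ and elements $r_\nu \in \Z_4$.
\item Agent~2 issues \emph{guesses} $g_{\varphi,\tau}$, for all $\varphi \in \Z_4^2$ and all tiles $\tau$, at time $t+1$. It issues an \emph{echo} $\hat s = (\hat s_0,\ldots,\hat s_q)$ at time $t+2$. Thus, $u_2(t)$ consists of the guesses of round $t-1$ and the echo of round $t-2$.
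\end{itemize}
The measurements are
\[
y_1(t) \ = \ 4 \, c(t) + v_1(t) \qquad \text{and} \qquad y_2(t) \ = \ \tfrac43 \, m(t) + v_2(t),
\]
where $m(t)$ collects $\hat\rho$, $\frac12(a_\nu+b_\nu)$, $f_\nu$, and $r_\nu$ from round $t-1$, and the message from round $t-2$.

\paragraph{Rules.}
For the moment, let all signals be bits. Round $t$ is called \emph{$\nu$-regular} if
\[
\sigma_\nu(t) \geq \sigma_\nu(t-1) \qquad \text{and} \qquad \pi_\nu(t) = \pi_\nu(t-1) + \tfrac12 (1+\sigma_\nu(t)) \ \ \text{in } \Z_4 .
\]
The signals of round $t$ are to obey five rules.
\begin{enumerate}
\item[R1.] The header satisfies $\hat\rho=1$, $a_\nu = \sigma_\nu(t-1)$, and $b_\nu = \sigma_\nu(t)$. Moreover, $(f_\nu,r_\nu) = (-1,0)$ if the round is $\nu$-regular, and $(f_\nu,r_\nu) = (1,\pi_\nu(t))$ otherwise.
\item[R2.] If $\chi=-1$, then $s=d$. If $\chi=1$, then $s_0=1$ and $s_q=-1$.
\item[R3.] The echo satisfies $\hat s = s$.
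\item[R4.] If $\chi=1$, $\pi=\varphi$, $s_{\tau-1}=1$, and $s_\tau=-1$, then $g_{\varphi,\tau}=1$.
\item[R5.] If $(\tau,\tau') \notin R_\nu$, then $g_{\varphi,\tau}$ and $g_{\varphi+e_\nu,\tau'}$ are not both equal to $1$.
\end{enumerate}
Taken bit by bit, each rule is a list of \emph{forbidden patterns}. A pattern assigns signs to $\alpha$ command bits and $\beta$ input bits, and its \emph{weight} is $S = 3\alpha+\beta+4$:
\[
\begin{array}{c|ccccc}
 & \text{R1} & \text{R2} & \text{R3} & \text{R4} & \text{R5} \\ \hline
\alpha & \leq 6 & \leq 2 & 0 & 5 & 0 \\
\beta & 1 & 1 & 2 & 3 & 2 \\
S & \leq 23 & \leq 11 & 6 & 22 & 6
\end{array}
\]

\paragraph{Dynamics.}
We return to real signals. For a pattern and a round $t$, let $\bar c_1,\ldots,\bar c_\alpha$ and $\bar u_1,\ldots,\bar u_\beta$ be the signals in the pattern, each multiplied by its assigned sign. Every pattern gets one state $z$, with
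\begin{align}
\label{eq::monitor}
z(t+3) \ = \ \frac1S \Big( 3\rho(t-1) + 3\rho(t) + 3 \sum_{l=1}^\alpha \bar c_l + \sum_{l=1}^\beta \bar u_l \Big).
\end{align}
The coefficients in the bracket add up to $S+2$. Besides these states, $x(t)$ contains the shift registers $c(t),\ldots,c(t-3)$, $u_1(t-1)$, $u_1(t-2)$, and $u_2(t-1)$. The right-hand side of~\eqref{eq::monitor} is linear in $x(t+2)$ and $u_2(t+2)$, so that the plant has the form~\eqref{eq::Plant}. No state depends on $z$, and $S \geq 5$. Hence, $A^5=0$ and $\|A^l\| \leq \frac75$ for all $l$. All matrices have norm at most $4$, and no input affects $y_1$.

\subsection{Proof of Theorem~\ref{thm::synthesis}(ii)}

Since the command is part of the state, we have $\gamma^\star \geq 1$. The remaining statements follow from two lemmas.

\begin{lemma}
\label{lem::yes}
If a tiling $\theta$ exists, then there are controllers with inputs in $\{-1,0,1\}$ that achieve the peak $1$, even for noise $\|v_i(t)\| \leq 1.01$. If $\theta$ is periodic, they can be chosen finite-state.
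\end{lemma}

\noindent\textit{Proof.}
Both agents take the signs of their measurements. We call $\sign(y_1(t))$ the \emph{rounded command} and denote its reference entry by $\tilde\rho(t)$. The \emph{value} of a rounded command bit or of an input of round $t$ is its product with $\tilde\rho(t)$. The agents use inputs $\pm1$ and apply the rules to these values. Inputs that belong to negative rounds are zero.

As $1.01<\frac43$, agent~2 reads every entry $\pm1$ of $m$ correctly. In particular, it learns $\tilde\rho(t)$ from $\hat\rho$ and can convert between signals and values. Its reading of $\frac12(a_\nu+b_\nu)$ is $a_\nu$ or $b_\nu$.

Agent~1 chooses its header by R1, where round $0$ counts as not regular and $a_\nu$ is then arbitrary. The agents keep counters $j \in \Z^2$ and $\hat\jmath \in \Z^2$, respectively. If a round is not $\nu$-regular, which agent~2 sees from $f_\nu$, they set $j_\nu = \hat\jmath_\nu = r_\nu$. Otherwise, agent~1 increments $j_\nu$ if $\sigma_\nu(t)=1$, and agent~2 increments $\hat\jmath_\nu$ if its reading of $\frac12(a_\nu+b_\nu)$ has the value $1$. During consecutive $\nu$-regular rounds, $\sigma_\nu$ changes at most once, namely from $-1$ to $1$. Only then can agent~2 miss an increment. Hence, after both agents have processed a round,
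\[
j \equiv \pi \pmod 4 \qquad \text{and} \qquad j \in \hat\jmath + \{0,1\}^2 .
\]
If $\chi=-1$, agent~1 sends $s=d$. If $\chi=1$, it sends $s_\tau=1$ for $\tau<\theta(j)$ and $s_\tau=-1$ otherwise. Agent~2 echoes the message. It sets $g_{\varphi,\tau}=1$ exactly if some $j' \in \hat\jmath+\{0,1\}^2$ satisfies $j' \equiv \varphi$ and $\theta(j')=\tau$. Rules R1--R4 then hold in all rounds $t \geq 1$. So does R5, because two points of $\hat\jmath+\{0,1\}^2$ whose residues differ by $e_\nu$ differ by $e_\nu$ themselves.

Now consider~\eqref{eq::monitor} for $t \geq 1$, and round the commands. If the terms $\rho(t-1),\rho(t),\bar c_l,\bar u_l$ were then all equal, the values would form the forbidden pattern. Thus, one rounded term is $-1$ and another is $1$. An input term equal to $-1$ lowers the bracket by $2$ from its maximum $S+2$. A command term that is rounded to $-1$ is at most $1.01/4<\frac13$, so that it lowers the bracket by at least $2$, too. The bracket is therefore at most $S$ and, by symmetry, at least $-S$. For $t \leq 0$, the same bounds follow from $\rho(t-1)=0$. Hence, $|z| \leq 1$ and the peak is $1$. If $\theta$ has period $P$, the counters can be stored modulo $4P$.
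\hfill$\Box$

\begin{lemma}
\label{lem::no}
Suppose that controllers keep $\|(x,u)\| \leq 1.01$ whenever $\|v_i(t)\| \leq 0.98$ and all commands $c(t)$, $t \geq 1$, have entries $\pm1$ with $\rho=1$. Then a tiling exists. If the controller of agent~1 is finite-state, then a periodic tiling exists.
\end{lemma}

\noindent\textit{Proof.}
Set $\varepsilon = 0.01$ and consider a round $t \geq 2$. If the commands match a pattern, then $z(t+3) \leq 1+\varepsilon$ means that $\sum_l \bar u_l \leq \beta-2+S\varepsilon$. Together with $\|u\| \leq 1+\varepsilon$, this yields four estimates.
\begin{enumerate}
\item[E1.] Inputs prescribed by R1 are within $23\varepsilon$ of their prescribed bits. Those prescribed by R2 are within $11\varepsilon$.
\item[E2.] The echo satisfies $\|\hat s - s\| \leq 6\varepsilon$.
\item[E3.] If $\chi=1$, then $g_{\pi,\tau} \geq s_{\tau-1}-s_\tau-1-22\varepsilon$ for all tiles $\tau$.
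\item[E4.] If $(\tau,\tau') \notin R_\nu$, then $g_{\varphi,\tau}+g_{\varphi+e_\nu,\tau'} \leq 6\varepsilon$.
\end{enumerate}
We always take $v_1=0$, so that the commands alone determine $u_1$ and $m$. Two command sequences are called \emph{confusable} up to a given time if their signals $m$ and $m'$ differ by at most $1.46$ until then. In this case, the noises $v_2 = \pm\frac23(m'-m)$ have norm below $0.98$ and produce the same measurements $\frac23(m+m')$. Agent~2 then acts identically in the two runs.

Fix $N \geq 1$ and set $T=N+2$. For $j \in \{0,\ldots,N\}^2$, \emph{scenario $j$} consists of the commands, for $t \geq 1$, with $\rho=1$, $d=\ones$, and
\[
\sigma_\nu(t)=1 \iff t>T-j_\nu, \qquad \pi_\nu(t) = (t-T+j_\nu)_+ \bmod 4, \qquad \chi(t)=1 \iff t=T .
\]
All rounds $t \geq 2$ are regular for both $\nu$, and $\pi(T) = j \bmod 4$. The commands of rounds $0$ and $1$, and hence $u_1(0)$ and $u_1(1)$, do not depend on $j$. Let $s^j$ denote the message of round $T$.

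\medskip\noindent\textit{Step 1: the message names a tile.}
Modify scenario $j$ in round $T$ only, by setting $\chi=-1$ and $d = \sign(s^j)$. By E1, the new message $s'$ of this round satisfies $\|s'-\sign(s^j)\| \leq 11\varepsilon$, so that $\|s'-s^j\| \leq 1+11\varepsilon$. Earlier messages are unchanged, and all headers change by at most $46\varepsilon$. The two sequences are thus confusable up to time $T+2$, and suitable noises give them the same echo in round $T$. Applying E2 to both runs, we find
\[
\| s^j - \sign(s^j) \| \ \leq \ 6\varepsilon + 6\varepsilon + 11\varepsilon \ = \ 23\varepsilon .
\]
By E1, the first entry of $\sign(s^j)$ is $1$ and the last is $-1$. Let $\theta(j) \in \{1,\ldots,q\}$ be the index of its first negative entry. By E3, the guesses of round $T$ in scenario $j$ satisfy
\begin{align}
\label{eq::guess}
g_{j \bmod 4, \, \theta(j)} \ \geq \ 2(1-23\varepsilon)-1-22\varepsilon \ = \ 0.32
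\end{align}
for every noise $v_2$ of norm at most $0.98$.

\medskip\noindent\textit{Step 2: neighboring tiles match.}
Compare the scenarios $j$ and $j+e_\nu$. The prescribed values of $\frac12(a_\nu+b_\nu)$ follow the staircase $-1,\ldots,-1,0,1,1,\ldots$ in both, with a shift of one round. Hence, they differ by at most $1$. All other prescribed values that enter $m$ up to time $T+1$ agree, since the message of round $T$ arrives only at time $T+2$. By E1, the signals $m$ differ by at most $1+46\varepsilon=1.46$ up to time $T+1$. Suitable noises therefore lead to the same guesses in round $T$. By~\eqref{eq::guess}, these satisfy
\[
g_{j \bmod 4, \, \theta(j)} + g_{(j+e_\nu) \bmod 4, \, \theta(j+e_\nu)} \ \geq \ 0.64 \ > \ 6\varepsilon,
\]
and E4 implies $(\theta(j),\theta(j+e_\nu)) \in R_\nu$. Thus, $\theta$ tiles the square $\{0,\ldots,N\}^2$. As $N$ is arbitrary, a tiling exists.

\medskip\noindent\textit{Step 3: finite memory gives periodicity.}
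Let agent~1 have $Q$ internal states and set $P = 4\cdot Q!$. For $j_1>j_2\geq1$, the rounds $1,\ldots,T-1$ split into three segments, of lengths $T-j_1$, $j_1-j_2$, and $j_2-1$, on which the run bits are constant. Within each segment the commands have period $4$, and extending a segment by four rounds does not alter the commands that follow it. Every self-map $\Phi$ of a set of $Q$ elements satisfies $\Phi^{l+Q!} = \Phi^l$ for $l \geq Q$. Hence, on the region where all three lengths are at least $4Q$, the message $s^j$ and the tile $\theta(j)$ depend on $j$ modulo $P$ only. For large $N$, this region contains a translate of $\{0,\ldots,P\}^2$, whose tiles extend to a periodic tiling.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm::synthesis}(i)}

Each agent can add or subtract the effect of its own past inputs on its measurement. As in the static reduction of Ho and Chu~\cite{Ho1972}, we may therefore regard the controllers as causal functions of $\bar y_i = \mathcal G_i w + v_i$, and write $(x,u) = \mathcal G w + \mathcal H u$. Here, $\mathcal G_i$, $\mathcal G$, and $\mathcal H$ are causal convolutions. By stability, we can compute a rational $\kappa$ such that each of their impulse responses $(\Gamma_l)_{l \geq 0}$ satisfies $\sum_l (1+l)\|\Gamma_l\| \leq \kappa$. Let $\gamma_N$ be the optimal peak over the times $0,\ldots,N-1$. The choice $u=0$ shows that $\gamma_N \leq \gamma^\star \leq \kappa$.

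We first approximate $\gamma_N$. Restrict the controllers to depend on $\bar y_i$ rounded to a grid of rational width $\delta$. Only finitely many rounded histories occur. Linear programming determines which of them occur jointly, and the range of each entry of $\mathcal G w$ in each case. Hence, the optimal peak of the restricted controllers is the value of a linear program. This value lies between $\gamma_N$ and $(1+\delta)\gamma_N$. Indeed, rounding raises the noise bound to at most $1+\delta$, and replacing any controller $\mu$ by $(1+\delta)\,\mu(\cdot/(1+\delta))$ accommodates this at the cost of a factor $1+\delta$.

Next, we bound $\gamma^\star$ from above. Let $N=L^2$ for an integer $L \geq 3$, and let $\mu$ have the peak $\gamma$ on this horizon. Replacing $\mu(\bar y)$ by $\frac12(\mu(\bar y)-\mu(-\bar y))$ does not increase the peak, so that we may assume $\mu(0)=0$. Extend all signals by zero to negative times. For $s \in \Z$, define the windows
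\[
\psi_s(t) \ = \ \Big( \min \Big\{ 1, \ \frac{t-s}{L}, \ \frac{s+N-t}{L} \Big\} \Big)_+ , \qquad \text{which satisfy} \quad \sum_{s \in \Z} \psi_s(t) = N-L .
\]
Their slope is at most $1/L$. Hence, $\psi_s \bar y_i = \mathcal G_i(\psi_s w) + v_i^s$ with $\|v_i^s(t)\| \leq \eta$, where $\eta = 1+\kappa/L$. Let $u^s$ be the input obtained by running the controllers $\eta\,\mu(\cdot/\eta)$ on $\psi_s \bar y_i$ during the times $s,\ldots,s+N-1$, and let $u^s$ be zero otherwise. It vanishes at negative times because $\mu(0)=0$.

The response $\zeta^s = \mathcal G(\psi_s w) + \mathcal H u^s$ is zero before time $s$ and is bounded by $\eta\gamma$ during these $N$ times. For $t \geq s+N$, we have
\[
\|\zeta^s(t)\| \ \leq \ \sum_{l > t-s-N} \big( \|\mathcal G(l)\| + \eta\gamma \, \|\mathcal H(l)\| \big),
\]
where $\mathcal G(l)$ and $\mathcal H(l)$ denote the impulse responses. The sum of these bounds over all $s \leq t-N$ is at most $\kappa(1+\eta\gamma)$. The input $u = \sum_s u^s/(N-L)$ is causal and decentralized, and it produces $(x,u) = \sum_s \zeta^s/(N-L)$. Letting $\gamma$ tend to $\gamma_N$ gives
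\[
\gamma_N \ \leq \ \gamma^\star \ \leq \ \frac{N\eta\gamma_N + \kappa(1+\eta\gamma_N)}{N-L} .
\]
Both bounds can be computed to any accuracy. Since $\gamma_N \leq \kappa$, their difference tends to zero as $L \to \infty$. This completes the proof of Theorem~\ref{thm::synthesis}.

\subsection{Proof of Corollary~\ref{cor::robust}}

Parts (a) and (b) follow from Theorems~\ref{thm::synthesis}(ii) and~\ref{thm::known}(b).

For (c), suppose first that a tiling exists, and apply the controllers of Lemma~\ref{lem::yes} to the perturbed plant. Let $x^\circ$ be the state of the original plant under the same $u$ and $w$. As long as $\|x\| \leq 1.002$, the perturbations and the new disturbance add at most $2 \cdot 10^{-4}$ to the state equation. Since $\sum_l \|A^l\| \leq 7$, we get $\|x-x^\circ\| \leq 0.002$ at the next time. The measurements are then measurements of $x^\circ$ with noise of norm at most $1.01$. By Lemma~\ref{lem::yes} and induction over time, $\|x^\circ\| \leq 1$ and $\|x\| \leq 1.002$ hold forever.

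Conversely, let some controllers have a peak of at most $1.01$ on the perturbed plant. The perturbation terms in $x$, $u$, and $w$ add at most $5 \cdot 10^{-5}$ to the state equation. The new disturbance enters through a matrix whose inverse has norm at most $1/(9 \cdot 10^{-5})$, so that it can cancel these terms exactly. Likewise, a part of size $0.02$ of the noise $v_i$ can cancel the perturbation of $C_i$. Every run considered in Lemma~\ref{lem::no} is therefore also a run of the perturbed plant, and a tiling exists.

For (d), take the plant of Section~\ref{sec::plant}. Restrict $w$ to the face of the cube on which the reference entry equals $1$, and set
\[
X \ = \ \Big\{ \ x \ \Big| \ |\rho| \leq 1, \ \ |x_l| \leq \rho + \frac{1}{100K} \ \text{for all other entries } x_l \ \Big\},
\]
where $\rho$ is the reference entry of the current command. We have $x(0)=0$, and $\rho(t)=1$ for $t \geq 1$. If a tiling exists, the controllers of Lemma~\ref{lem::yes} keep $x$ in $X$. If $x$ can be kept in $KX$, then $\|(x,u)\| \leq 1.01$, as all inputs are stored in the state. Lemma~\ref{lem::no} then provides a tiling, and Theorem~\ref{thm::known}(b) completes the proof.

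\section{Conclusion}

The decidability of control invariance of polytopes is governed by the information pattern. Verification is \coNP-complete if the pattern is nested and undecidable as soon as two agents are incomparably informed, whichever representation is used. Hence, every terminating test for decentralized invariance, for instance of a coupled terminal set, must be conservative if it is sound. For synthesis under bounded disturbances, a one-way influence between two agents already rules out a general approximation scheme, whereas such a scheme exists for stable plants without this influence. We do not know whether the factor $1.01$ can be replaced by an arbitrary constant when all constraint and disturbance sets are cubes centered at the origin.

\end{document}
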